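# Limit laws for the Petermann factor of the lasing mode in a chaotic cavity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linewidth of a laser is proportional to the Petermann factor $K$ of the narrowest mode in the gain window. We determine the joint limit law of $K$ and the decay rate $\Gamma$ of this mode for a chaotic cavity with ($\beta=1$) or without ($\beta=2$) time-reversal symmetry. The cavity is a Gaussian random matrix whose size tends to infinity first. It has $N$ channels, with transmission probabilities $T_n$ bounded away from zero, and the number $L$ of amplified modes satisfies $L/\sqrt N\to\infty$. For fixed $N$, the ratio $(K-1)/\Gamma$ has an explicit limit law that is independent of $\Gamma$. For $N\to\infty$, $K$ concentrates at an explicit value, with Gaussian fluctuations that are independent of $\Gamma$. If in addition $\ln L\ll N$, this value is $[\beta\sum_nT_n^2/(4\ln(L/\sqrt N))]^{1/2}$. For fully transmitted channels one gamma distribution covers all $N$.

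## I. Introduction

Spontaneous emission gives a laser line a minimal width [1]. When the cavity modes are not orthogonal, this width is multiplied by the Petermann factor $K\ge1$ of the oscillating mode [2]. That mode is an exceptional one: among the $L$ modes in the gain window, it has the smallest decay rate $\Gamma$.

Schomerus, Frahm, Patra, and Beenakker [3] studied $K$ in a chaotic cavity with $N$ scattering channels. For $N=1$ they found the distribution of $K$ at a given small $\Gamma$. For arbitrary $N$ and broken time-reversal symmetry they computed the mean of $K$ at given $\Gamma$. They then estimated the smallest decay rate by treating the rates as independent, following Ref. [4], and arrived at $\langle K\rangle\sim\sqrt{N/\ln L}$ for $L\gg\sqrt N$. For preserved time-reversal symmetry, the usual situation in optics, their many-channel evidence was numerical.

Later work gave the off-diagonal overlaps [5] and the full distribution of $K$ at any $\Gamma$ [6], both for one channel; see Ref. [7] for a recent review. These results concern a mode at a prescribed position in the complex plane. Extreme eigenvalues have been treated rigorously for truncated unitary matrices [8], and concentration of the self-overlap is known for outlying and extreme eigenvalues of the complex Ginibre ensemble [9,10]. Those ensembles are determinantal, a structure that is not available with time-reversal symmetry.

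Here we determine the law of $K$ for the mode that is actually selected. We treat both symmetry classes, arbitrary transmission probabilities bounded away from zero, and every growth rate of $N$ with $L/\sqrt N\to\infty$. The matrix size is sent to infinity first, as in Ref. [3]. The estimate $\sqrt{N/\ln L}$ is thereby replaced by a limit theorem that gives the prefactor and the fluctuations, and independence of the narrow modes is proved instead of assumed.

We use the Kac–Rice approach to eigenvectors of Refs. [11,12], the dual representation of characteristic polynomials [13], and stationary phase on Grassmannians [14]. The additional idea is to describe several modes by the principal angles between their left and right eigenspaces. In these coordinates the joint density is a product, up to one factor that can be estimated uniformly in $N$.

Section II sets up the problem. Sections III and IV treat few and many channels, and Section V discusses the results. The appendices contain the multi-mode calculation.

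## II. Petermann factor and mode selection

### A. Model

The closed cavity is an $M\times M$ Hermitian matrix $H$ over $\mathbb F=\mathbb R$ ($\beta=1$) or $\mathbb C$ ($\beta=2$), with density $\propto\exp(-\frac14\beta M\,\mathrm{tr}H^2)$. The mode spacing at the band center is $\Delta=\pi/M$. The open cavity is described by

$$\mathcal H=H-i\hat w,\qquad \hat w=\mathrm{diag}(w_1,\dots,w_N,0,\dots,0),\qquad 0<w_n\le1 .$$

We assume $T_n=4w_n/(1+w_n)^2\ge T_{\min}$ for a fixed $T_{\min}>0$. We abbreviate

$$g_n=\tfrac12(w_n^{-1}+w_n)=2/T_n-1,\qquad h_n=\tfrac12(w_n^{-1}-w_n),\qquad \bar S_n=\sqrt{1-T_n}=\frac{h_n}{g_n+1},$$

and $\bar S=\mathrm{diag}(\bar S_n)$.

An eigenvalue $\Omega-i\Gamma/2$ is written as $z/2M$ with $z=x-iy$, so that $y=\pi\Gamma/\Delta$. If $r$ and $r'$ are its right and left unit eigenvectors, then $K=|r'^\dagger r|^{-2}$ [3]. We put

$$p=1/K,\qquad q=\sqrt p,\qquad v=1-p .$$

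The *lasing mode* is the mode with the smallest $y$ among those with $|\Omega|\le L\Delta/2$.

All limits are iterated. First $M\to\infty$, as an upper or lower limit, at fixed $N,T_n,L$. Then these parameters run through a sequence with

$$\Lambda=L/\sqrt N\to\infty .$$

Positive constants $C,c$, and those implicit in $\asymp$, do not depend on the position in this sequence.

### B. Scale of the threshold

For $t>0$ define $\theta=1+t$, $p_t=t/\theta$, and

$$y_t=\frac12\sum_n\frac{T_n}{1+tT_n},\qquad A=\frac12\sum_n\frac{T_n^2}{(1+tT_n)^2},\qquad I=\frac12\sum_n\ln(1+tT_n)-ty_t .$$

The value $y_0=\frac12\sum_nT_n$ corresponds to the typical decay rate $\Gamma_0$ of Ref. [3]. Let $d=y_0-y_t$. We fix $t$ by

$$L=\sqrt{8t\theta Ad}\;e^{I}\quad(\beta=1),\qquad L=4td\sqrt{\pi A}\;e^{2I}\quad(\beta=2).\tag{2.1}$$

The right-hand sides increase from $0$ to $\infty$, so $t$ is unique. With $u=p_t\sqrt N$ one has

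$$y_t\asymp N/\theta,\qquad A\asymp N/\theta^2,\qquad d\asymp u\sqrt N,\qquad \Lambda\asymp u^\beta e^{\beta I},\qquad cu^2\le I\le Nt^2/4.\tag{2.2}$$

It follows that $t\sqrt N\to\infty$, $td\to\infty$, and $c\le u\le C\sqrt{\ln\Lambda}$. If $N\to\infty$, then also $u\to\infty$. We describe a mode by the variables

$$\eta=\beta t(y-y_t),\qquad \lambda=\ln(\theta v),\qquad b=\sqrt N(e^\lambda-1).$$

### C. Density and independence of narrow modes

The channel amplitudes of a mode are $a=(2M\hat w)^{1/2}r$ and $a'=(2M\hat w)^{1/2}r'$. With suitable phases, $a=\alpha+i\gamma$ and $a'=\alpha-i\gamma$, where $\alpha,\gamma\in\mathbb F^N$ and $y=|\alpha|^2+|\gamma|^2$. A tilde denotes division by $\sqrt v$.

Appendix A shows that the mean density of modes for $M\to\infty$ is $\mathcal R\,d\mu$, where

$$d\mu=\frac{dx}{2\pi}\,\kappa\,dp\;e^{-\beta y}\prod_n\Big[\frac{\beta(g_n+1)}{\pi\sqrt v}\Big]^\beta e^{-\beta[(g_n-qh_n)|\tilde\alpha_n|^2+(g_n+qh_n)|\tilde\gamma_n|^2]}\,d\alpha_n\,d\gamma_n,\tag{2.3}$$

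$$\mathcal R=(2q)^{2\beta}\Big[\!\!\Big[\,\big|\,q|\tilde a|^2-\tilde a^\dagger S\tilde a'\big|^{2\beta}\Big]\!\!\Big].\tag{2.4}$$

Here $\kappa=1/(4v)$ for $\beta=1$ and $\kappa=\delta(|a|^2-|a'|^2)/(2p)$ for $\beta=2$. The double bracket is a weighted average over the scattering matrix $S$ of the remaining modes. It is given by the compact integral (A2) and is continuous in $y\ge0$.

Write $e^{-\beta y}=e^{\beta ty}e^{-\beta\theta y}$ and normalize the Gaussian in Eq. (2.3), using

$$[(g_n+\theta v)^2-ph_n^2]/v=(g_n+1)(g_n+1+2t)+(1-\theta v)^2/v .$$

This gives, for every $t>0$,

$$d\mu=\frac{dx}{2\pi}\,e^{-\beta I+\eta}F(\lambda)\,\kappa v\,d\lambda\,dP_\lambda,\qquad F=\prod_n\Big[1+\frac{\theta T_n^2}{1+tT_n}\sinh^2\frac\lambda2\Big]^{-\beta/2}.\tag{2.5}$$

Under the probability measure $P_\lambda$, the $\alpha_n$ and $\gamma_n$ are independent centered Gaussians in $\mathbb F$ with variances $v/[2(g_n\mp qh_n+e^\lambda)]$. These variances are $\asymp\epsilon=v/(1+e^\lambda)$.

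**Proposition.** *Let $\varphi$ be a compactly supported Lipschitz function of $(x/L,\eta,b)$. For each $k$,*

$$\lim_{M\to\infty}\Big\langle\sum_{j_1,\dots,j_k\ \rm distinct}\varphi_{j_1}\cdots\varphi_{j_k}\Big\rangle=\Big(\int\varphi\,\mathcal R\,d\mu\Big)^k+o(1)\qquad(\Lambda\to\infty).$$

The proof is in Appendix C. By the method of factorial moments, the modes converge to a Poisson process whenever $\mathcal R\,d\mu$ converges in these variables. If the mass in the window at $\eta\le\eta_0$ is also tight for each $\eta_0$, then the lasing mode converges to the lowest point of that process. It remains to evaluate $\mathcal R\,d\mu$.

## III. Few scattering channels

The natural variable for the Petermann factor is

$$\xi=\frac{\beta y}{v}=\frac{\beta\pi\Gamma}{\Delta}\,\frac{K}{K-1}.$$

**Theorem 1.** *Fix $N$ and the $T_n$, and let $L\to\infty$. For the lasing mode,*

$$\big(C_NLy^{\beta N/2},\ \xi\big)\longrightarrow\big(E,\ \xi_0/G\big)$$

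*in distribution, with a constant $C_N>0$ that depends on $\beta$ and the $T_n$. The variables $E,\xi_0,G$ are independent. $E$ is exponential with mean one, and $\xi_0$ has density $\propto\xi_0^{\beta N/2+\beta}e^{-\xi_0}$. The variable $G$ lies between $\min w_n$ and $1/\min w_n$ and has the law (3.2). If all $T_n=1$, then $G=1$ and*

$$C_N=\beta^{\beta N/2}\,\frac{(\beta/2)!}{(\beta(N+1)/2)!}.\tag{3.1}$$

*Proof.* By Eq. (2.1), $t\to\infty$ and $Lt^{-\beta N/2}$ has a positive limit. The relevant widths are therefore $y=O(1/t)$. Take $y,\tilde\alpha,\tilde\gamma$ as variables, with $v=y/|\tilde a|^2<1$. The density of modes in the window becomes

$$Lc_N\,y^{\beta N/2-1}dy\;p^{1-\beta}e^{-\beta y}\,\mathcal R\,|\tilde a|^{-\beta N}e^{-\beta\sum_n[(g_n-qh_n)|\tilde\alpha_n|^2+(g_n+qh_n)|\tilde\gamma_n|^2]}\,dm .$$

Here $c_N=\frac\beta4\prod_n[\beta(g_n+1)/\pi]^\beta$ and $dm=d\tilde\alpha\,d\tilde\gamma$, multiplied by $\delta(|\tilde a|^2-|\tilde a'|^2)$ if $\beta=2$.

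We have $\mathcal R\le Cp^\beta|\tilde a|^{4\beta}$ and $g_n\pm qh_n\ge w_n$. Dominated convergence thus gives tightness and allows us to set $q=1$ and $y=0$ in all factors after $dy$. The limit is the product of $y^{\beta N/2-1}dy$ and a finite measure in $(\tilde\alpha,\tilde\gamma)$.

Let $\mathcal R_0$ be the value of Eq. (2.4) at $q=1$, $y=0$. It is homogeneous of degree $4\beta$. In polar coordinates, with $\xi=\beta|\tilde a|^2$ and a unit vector $(\hat\alpha,\hat\gamma)$, the radial weight is $\xi^{\beta N/2+\beta}e^{-G\xi}d\xi$. Hence $\xi=\xi_0/G$, where

$$G=\sum_n\big(w_n|\hat\alpha_n|^2+|\hat\gamma_n|^2/w_n\big),\qquad P(\hat\alpha,\hat\gamma)\propto\frac{\mathcal R_0(\hat\alpha,\hat\gamma)}{G^{\beta N/2+\beta+1}}.\tag{3.2}$$

For $\beta=2$ the density on the sphere carries the additional factor $\delta(\mathrm{Im}\,\hat\alpha^\dagger\hat\gamma)$.

To see that $C_N>0$, take $\hat\alpha=0$ and $\hat\gamma=(1,0,\dots,0)$. The expression inside the modulus in Eq. (2.4) is then $1+S_{11}$. Multiplying the characteristic polynomial by $1+S_{11}$ gives twice the characteristic polynomial with $w_1=0$. By Eq. (A2),

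$$\mathcal R_0=\Big(\frac4{1+w_1}\Big)^{2\beta}J,\qquad J=\int dQ\prod_{n\ge2}\mathrm{Det}(1-T_nDD^\dagger)>0 .$$

If all $T_n=1$, then $G=1$. The contractions (A1) then connect only retarded to advanced factors. So $\mathcal R_0$ depends only on $|\tilde a|=|\tilde a'|$, and the value just found holds on the whole sphere. A beta integral gives $1/J=(N+1)(N+2)$ for $\beta=1$, and Hua's integral [15] gives $1/J=N(N+1)^2(N+2)$ for $\beta=2$. The radial integration yields Eq. (3.1). The Proposition completes the proof. ∎

For $N=T=1$ the law of $\xi$ is the conditional distribution found in Ref. [3], which is now seen to hold for the selected mode. Equation (3.1) agrees with the small-width limit of the known densities for $\beta=2$ [16] and for $\beta=N=1$ [6].

## IV. Many scattering channels

### A. Distribution of the Petermann factor

Define

$$A_1=\frac d{t\theta},\qquad \sigma^2=\frac1\beta\Big(\frac2{A_1}-\frac1A\Big),\qquad \tau=\frac1{K-1}.$$

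One has $T_{\min}A\le A_1\le A$. Thus $\sigma\asymp\theta/\sqrt N$ and $\sigma/t\asymp1/u$.

**Theorem 2.** *Let $N\to\infty$ and $L/\sqrt N\to\infty$, with all $T_n\ge T_{\min}$ and with $t$ given by Eq. (2.1). For the lasing mode, $\eta$ and $(\tau-t)/\sigma$ are asymptotically independent, and*

$$P(\eta>\eta_0)\to\exp(-e^{\eta_0}),\qquad \frac{\tau-t}\sigma\to\mathcal N(0,1).$$

*In particular $t(K-1)\to1$ in probability. For every fixed $\eta_0$, the conditional mean satisfies $\langle K\mid\eta\le\eta_0\rangle/(1+1/t)\to1$.*

*Proof.* We first bound the density of modes at $\eta\le\eta_0$. Appendix B introduces a variable $\rho$, equal to $1+\sqrt N|\lambda|$ plus the moduli of some normalized centered Gaussian quadratic forms. By Eq. (B5),

$$(1+p_tK)\,p^{1-\beta}\,\mathcal R\le Cp_t^{1-\beta}\rho^C .$$

Under $P_\lambda$, the variable $y$ is a sum of $N$ independent quadratic forms, and so is $|a|^2-|a'|^2$ for $\beta=2$. Their joint characteristic function is bounded by $(1+c\epsilon^2|\mathbf k|^2)^{-cN}$. Their joint density is therefore at most $C(\epsilon\sqrt N)^{-\beta}$ for large $N$.

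This bound survives insertion of the weight $\rho^C$, at the cost of a factor $C(1+\sqrt N|\lambda|)^C$. Indeed, split each form in $\rho$ into the contributions of two halves of the channels. For the contribution of one half, use the other half to bound the density.

By Eqs. (2.2) and (2.5), the density of modes in the window, in the variables $\eta$ and $\sqrt N\lambda$ and weighted by $1+p_tK$, is at most

$$C\Lambda e^{-\beta I}u^{-\beta}\,e^\eta(1+\sqrt N|\lambda|)^Ce^{|\lambda|}F(\lambda)\le Ce^{\eta-c\sqrt N|\lambda|}.\tag{4.1}$$

This proves tightness.

Now let $\eta$ and $\sqrt N\lambda$ be bounded. Then $\tau-t=-\theta\lambda(1+o(1))$ and $\tau/t\to1$. By Eq. (B6) and the density bound above, we may replace $\mathcal R$ by $1$. Apply Eq. (2.5) with the parameter $t$ replaced by $\tau$, so that $F=1$. Its exponent is

$$\beta\tau y-\frac\beta2\sum_n\ln(1+\tau T_n)=-\beta I+\eta+\frac\beta2A(\tau-t)^2+o(1).$$

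The Gaussian variances are now $vT_n/[4(1\mp q\bar S_n)]$. Hence $y$ has mean $y_\tau=y_t-A(\tau-t)+o(\sqrt A)$ and variance $\simeq(2A-A_1)/(2\beta)$. For $\beta=2$, the variable $|a|^2-|a'|^2$ is centered, is uncorrelated with $y$, and has variance $\simeq A_1$. The bound on the characteristic function gives the local central limit theorem.

Since $y-y_t=O(1/t)=o(\sqrt A)$, the density in $(\eta,\tau)$ is asymptotic to

$$\frac{Le^{-\beta I+\eta}}{\beta t}\,\kappa_\beta\sqrt{\frac{\beta}{\pi(2A-A_1)}}\;\exp\Big[\frac{\beta A}2(\tau-t)^2-\frac{\beta A^2(\tau-t)^2}{2A-A_1}\Big],$$

with $\kappa_1=1/(4\theta)$ and $\kappa_2=1/(2t\theta\sqrt{2\pi A_1})$. By Eq. (2.1) this equals

$$e^\eta\,(2\pi\sigma^2)^{-1/2}e^{-(\tau-t)^2/2\sigma^2}.$$

Along subsequences on which $\sigma\sqrt N/\theta$ converges, $(\tau-t)/\sigma$ is asymptotically a fixed multiple of $b$. The Proposition then gives the joint law.

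Finally, $p_tK\to1$ on compact sets of $(\eta,b)$. By Eq. (4.1), the modes with $\eta\le\eta_0$ outside a large compact set contribute arbitrarily little to the mean of $p_tK$. This gives the conditional mean. ∎

### B. Dependence on symmetry and bandwidth

In the setting of Theorem 2, Eq. (2.2) gives $\beta I\simeq\ln\Lambda$. If $\ln L\ll N$, then $t\to0$ and $I\simeq\frac14t^2\sum_nT_n^2$. Therefore

$$K\simeq\sqrt{\frac{\beta\sum_nT_n^2}{4\ln(L/\sqrt N)}},\tag{4.2}$$

with relative Gaussian fluctuations of size $[2\ln(L/\sqrt N)]^{-1/2}$.

Time-reversal symmetry thus lowers $K$ by a factor $\sqrt2$ in this regime. For equal $T_n$ the numerator depends on $\beta$ and $N$ only through $\beta N$, in line with the numerical rule of thumb of Ref. [3].

If $\ln L\ge cN$, then $t$ is bounded below and $K$ stays bounded in probability. A large Petermann factor therefore requires $\ln L\ll N$. This is more restrictive than the condition $L\ll\sqrt Ne^N$ quoted in Ref. [3].

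### C. Fully transmitted channels

**Corollary.** *Let all $T_n=1$ and $L/\sqrt N\to\infty$, with $N\ge1$ otherwise arbitrary. For the lasing mode,*

$$\sup_{s>0}\Big|P\Big(\frac{\beta\pi\Gamma}\Delta\frac K{K-1}\le s\Big)-\int_0^s\frac{\xi^{\beta N/2+\beta}e^{-\xi}}{(\beta N/2+\beta)!}\,d\xi\Big|\to0 .$$

*Proof.* Passing to a subsequence, we may assume that $N$ is constant or tends to infinity. The first case is Theorem 1. In the second, $\theta y_t=N/2$ and $\sigma=\theta\sqrt{2/(\beta N)}$. Theorem 2 gives

$$\xi=\beta y(1+\tau)=\frac{\beta N}2+\sqrt{\frac{\beta N}2}\;\frac{\tau-t}\sigma+o(\sqrt N)$$

in probability. The gamma distribution has the same normal limit. ∎

## V. Discussion

Mode selection changes the character of the Petermann factor. At a prescribed decay rate in a one-channel cavity, $K$ is broadly distributed [6]. For the lasing mode of a many-channel cavity it becomes sharp. Eliminating $t$ from $y\simeq y_t$ and $K-1\simeq1/t$ relates it to the threshold without reference to $\beta$ or $L$:

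$$\frac{2\pi\Gamma}\Delta\simeq\sum_n\frac{T_n(K-1)}{K-1+T_n}.$$

The proofs also give the joint law of any fixed number of the narrowest modes, since they establish a Poisson limit.

We have assumed a flat gain profile and a Gaussian Hamiltonian, and we have taken $M\to\infty$ first. We make no claim for $L=O(\sqrt N)$ or for transmission probabilities that tend to zero. The statement about the mean in Theorem 2 is conditional on $\eta\le\eta_0$; we have not estimated the contribution of rare cavities with a much higher threshold.

## Appendix A: Joint density of $k$ modes

In this appendix $N$, $T_n$, and $k$ are fixed, and constants may depend on them.

### 1. Averages of characteristic polynomials

Let $H_0$ be Gaussian of size $M-2k$, with the same variances as $H$. Put $\mathcal H_0=H_0-i\hat w$ and

$$S(z)=1-2i\hat w^{1/2}(z/2M-\mathcal H_0)^{-1}\hat w^{1/2}.$$

The product $\mathcal D=\prod_{j=1}^k|\det(z_j/2M-\mathcal H_0)|^{2\beta}$ has $\beta k$ retarded factors and $\beta k$ advanced (complex conjugate) ones. An *insertion* $\mathcal O$ contains, for each factor, one minor of a matrix $U^\dagger[S(z_j)-\bar S]U'$. The minor may be empty, it is conjugated for an advanced factor, and $U,U'$ are $N\times k$ matrices. We define, and extend linearly,

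$$[\![\mathcal O]\!]=\lim_{M\to\infty}\frac{e^{\beta\sum_jy_j}\,\langle\mathcal O\mathcal D\rangle}{(2M)^{2\beta k^2}\big[2^{2-\beta}e^{-\beta M}\prod_n(1+w_n)^{2\beta}\big]^k}.$$

Grassmann integration and a Hubbard–Stratonovich transformation [13] give the exact identity

$$\langle\mathcal D\rangle=\Big\langle\prod_{i=1}^{M-2k}\mathrm{Det}(\mathsf z/2M+iQ+iw_i\sigma_z)\Big\rangle_Q .$$

Here $Q$ is a Hermitian matrix of size $2\beta k$ with weight $e^{-M\mathrm{tr}Q^2/2}$. It is quaternion for $\beta=1$ and complex for $\beta=2$, and Det is the corresponding determinant. The diagonal matrix $\mathsf z$ contains the $z_j$ and $z_j^*$, the matrix $\sigma_z$ is $+1$ on retarded and $-1$ on advanced factors, and $w_i=0$ for $i>N$.

By Wick's rule an insertion produces a factor $\mathcal W_{\mathcal O}(Q)$. This is a sum of boundedly many products of contractions, with as many contractions in each product as the total order of the minors. For $M\to\infty$ a contraction is a component of

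$$\sum_nU_nU'_n\Big[1-\bar S_n-2w_n\sigma_z^{1/2}(Q+w_n\sigma_z)^{-1}\sigma_z^{1/2}\Big],\tag{A1}$$

where $U,U'$ now denote columns of the source matrices or their conjugates. The square bracket vanishes at $Q=\sigma_z$. For $w_n=1$ and $Q^2=1$ its retarded–retarded and advanced–advanced blocks vanish. The contribution of each channel, multiplied by its determinant, is a polynomial in $Q$.

We apply Laplace's method. The function $|\mathrm{Det}\,Q|\,e^{-\mathrm{tr}Q^2/2}$ is maximal on $Q^2=1$. The component $\mathcal M$ with $\mathrm{tr}\,Q=0$ dominates, because it has the largest dimension. On $\mathcal M$ use the coordinates $\|D\|<1$ given by

$$Q_{11}=1-2DD^\dagger,\qquad Q_{12}=2(1-DD^\dagger)^{1/2}D,\qquad Q_{22}=2D^\dagger D-1 .$$

The invariant measure is $dQ=\pi^{-2\beta k^2}\mathrm{Det}(1-DD^\dagger)^{2/\beta-1}dD$. The matrix $D$ consists of $k^2$ blocks $D_{ij}$, each of real dimension $4\beta$.

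The value at the maximum is $e^{-\beta kM}$. Each of the $4\beta k^2+2k(\beta-2)$ normal directions contributes $2^{-1/2}$. The tangent directions contribute $(4M)^{2\beta k^2}dQ$. Channel $n$ contributes $(1+w_n)^{2\beta k}\mathrm{Det}(1-T_nDD^\dagger)$, and the frequencies contribute $e^{-i\,\mathrm{tr}(\mathsf zQ)/2}$. With $x_{ij}=x_i-x_j$ we obtain

$$[\![\mathcal O]\!]=\int_{\mathcal M}dQ\;e^{\sum_{ij}(y_i+y_j+ix_{ij})|D_{ij}|^2}\prod_n\mathrm{Det}(1-T_nDD^\dagger)\;\mathcal W_{\mathcal O}(Q).\tag{A2}$$

The convergence is uniform for bounded $z_j$, sources, and couplings.

### 2. Principal angles

Almost surely the spectrum of $\mathcal H$ is simple and non-real. For $k$ distinct modes, let $V$ and $V'$ be the spans of the right and left eigenvectors, and let $\mathcal P=V+V'$. Suppose $\dim\mathcal P=2k$. The singular value decomposition (Takagi's for $\beta=1$, where $V'=V^*$) gives orthonormal bases $R$ of $V$ and $R'$ of $V'$ with columns

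$$\mathsf c_je_j+i\mathsf s_jf_j,\qquad \mathsf c_je_j-i\mathsf s_jf_j .$$

The frame $e_j,f_j$ is orthonormal in $\mathbb F^M$, and $\mathsf c_j=\cos\vartheta_j$, $\mathsf s_j=\sin\vartheta_j$. Then $R'^\dagger R=q$ is diagonal, with entries $q_j=\cos2\vartheta_j\in(0,1)$.

Put $p=q^2$ and $v=1-p$. Let $a=(2M\hat w)^{1/2}R$ and $a'=(2M\hat w)^{1/2}R'$, with columns $\alpha_j\pm i\gamma_j$, and let $\tilde a=av^{-1/2}$, $\tilde a'=a'v^{-1/2}$. Define

$$Z=X-iY=2MR^\dagger\mathcal HR,\qquad Z'=X'+iY'=2MR'^\dagger\mathcal H^\dagger R',$$

so that $Y=a^\dagger a$ and $Y'=a'^\dagger a'$. The identity $qZ=Z'^\dagger q$ reads

$$\begin{aligned}(q_i+q_j)(X-X')_{ij}&=i(q_i-q_j)(Y+Y')_{ij},\\ (q_i-q_j)(X+X')_{ij}&=i(q_i+q_j)(Y-Y')_{ij}.\end{aligned}\tag{A3}$$

For distinct $q_j$, the variables $(X_{jj},p_j,\alpha_j,\gamma_j)$ therefore determine $Z$ and $Z'$. For $i\ne j$,

$$|X_{ij}|,\,|X'_{ij}|\le\frac{(q_i+q_j)^2}{|v_i-v_j|}\big(|Y_{ij}|+|Y'_{ij}|\big),\qquad |X'_{ij}|\,\Big|\sqrt{\frac{v_i}{v_j}}-1\Big|\le4\,\frac{|Y_{ij}|+|Y'_{ij}|}{\sqrt{v_iv_j}}.\tag{A4}$$

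The $z_j$ are the eigenvalues of $Z$. Also $K_j^{-1/2}=|\psi_j'^\dagger q\psi_j|$, where $\psi_j,\psi'_j$ are the corresponding unit eigenvectors of $Z,Z'$.

Every projector satisfies $\|\Pi-\Pi^\dagger\|^2=\|\Pi\|^2-1$. The triangle inequality for the sum of the $k$ spectral projectors thus gives

$$\max_j\,v_j/p_j\le k^2\max_j\,(K_j-1).\tag{A5}$$

Finally, let

$$\Xi=\tilde a'^\dagger\tilde a'-q\tilde a^\dagger\bar S\tilde a',\qquad B(z)=z-v^{1/2}Z'v^{-1/2}+2i\Xi-2iq\tilde a^\dagger[S(z)-\bar S]\tilde a' .$$

**Lemma A.** *Let $\Phi$ be a bounded symmetric function of the $k$ pairs $(z_j,K_j)$ with bounded support. Then*

$$\lim_{M\to\infty}\Big\langle\sum_{\rm distinct}\Phi\Big\rangle=\int\Phi\,\mathcal R\prod_{j=1}^kd\mu_j,\qquad \mathcal R=\Big[\!\!\Big[\prod_j|\det B(z_j)|^{2\beta}\Big]\!\!\Big].\tag{A6}$$

*Here $d\mu_j$ is Eq. (2.3) with $x,y$ replaced by $X_{jj},Y_{jj}$. For $k=1$ it suffices that $\Phi$ has bounded support in $z$ and that $|\Phi|\le CK$. In that case $\mathcal R$ reduces to Eq. (2.4).*

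### 3. Proof of Lemma A

*Exceptional configurations.* Call $k$ modes *proper* if $\dim\mathcal P=2k$ and every unit vector of $\mathcal P$ has a channel component of norm at most $1/2$. We claim that, outside an event of probability $e^{-cM}$, all $k$-tuples with bounded $z_j$ are proper.

Put $\omega_j=z_j/2M$. Each eigenvector is $(H-\omega_j)^{-1}U$ or $(H-\omega_j^*)^{-1}U$, with $U\neq0$ in the channel space. A non-trivial combination therefore has the form

$$\phi=\prod_j|H-\omega_j|^{-2}\sum_{i<2k}H^iU_i ,$$

and we may normalize $\max|U_i|=1$. By the semicircle law and Gaussian concentration, the spectral measure of $H$ in the channel space is close to the semicircle times the unit matrix. This holds on any finite set of smooth test functions, outside an event of probability $e^{-cM}$.

Choose $\delta$ so that the spectral projector on $|E|<\delta$ has channel component at most $1/4$. The part of $\phi$ with $|E|\ge\delta$ has bounded norm. The part with $\delta'<|E|<\delta$ has arbitrarily large norm for small $\delta'$, uniformly in the $U_i$, because $\sum_iU_iE^{i-2k}$ is not square integrable at zero. The claim follows.

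Improper tuples thus contribute $O(M^ke^{-cM})$. For $k=1$ this remains true with the weight $K$, since an improper mode of bounded width has $\mathsf s^2=O(1/M)$.

If some $q_j$ coincide, the freedom in the bases can be used to diagonalize the corresponding block of $X+X'$. By Eq. (A3), $H$ is then described by the same variables as below, but with fewer independent $q_j$. Such matrices form a null set.

*Change of variables.* Let $\mathcal E$ be the component of $\mathcal HR$ orthogonal to $V$. For $\beta=2$, include also the component of $\mathcal H^\dagger R'$ orthogonal to $V'$. At a zero of $\mathcal E$, the derivative with respect to the subspaces is a Sylvester operator. Its real Jacobian is $|\mathrm{Res}|^{2\beta}$, where $\mathrm{Res}=\prod(\omega_j-\omega_i)$, with $j$ running over the chosen modes and $i$ over all others. The mean sum over unordered $k$-tuples is therefore

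$$\int\Phi\,|\mathrm{Res}|^{2\beta}\,\delta(\mathcal E)\,P(H)\,dH\,dV\,dV',$$

without $dV'$ if $\beta=1$. Here $\delta(\mathcal E)$ is a measure on the smooth manifold $\mathcal E=0$, and we evaluate it by eliminating entries of $H$. Allowing all orderings of the $q_j$ produces the sum over ordered tuples.

Use the orthonormal basis of $V^\perp$ formed by the vectors $i\mathsf s_je_j+\mathsf c_jf_j$ and a basis of $\mathcal P^\perp$, and its analogue for $V'$. A displacement of the frame is generated by an anti-Hermitian matrix $\mathcal A$. It moves $V$ by the $V^\perp$-component of $\mathcal AR$, whereas $H$ enters $\mathcal E$ through the $V^\perp$-component of $HR$.

Consider a block that connects $(e_j,f_j)$ to $\mathcal P^\perp$ or to another pair $(e_i,f_i)$. On such a block the two linear maps agree up to the signs of some components. They are invertible for $q_i\neq q_j$, because a Hermitian matrix that preserves $V$ and $V'$ preserves each pair. Their Jacobians therefore cancel.

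Only the diagonal $2\times2$ blocks remain. We drop the index $j$.

For $\beta=1$, the displacement is $q\mathcal A_{fe}+i\,d\vartheta$, and $H$ enters the equation as $H_{fe}+i\mathsf{sc}(H_{ff}-H_{ee})$.

For $\beta=2$, the half-sum and half-difference of the two displacements are

$$q\,\mathrm{Re}\,\mathcal A_{fe}+i\,\mathrm{Im}\,\mathcal A_{fe},\qquad i\,d\vartheta-\mathsf{sc}\,\mathrm{Im}(\mathcal A_{ff}-\mathcal A_{ee}).$$

Those of the two equations are

$$\mathrm{Re}H_{fe}+iq\,\mathrm{Im}H_{fe}+\mathsf{sc}(\hat w_{ff}-\hat w_{ee}),\qquad q\,\mathrm{Im}\,\hat w_{fe}+i\big[\mathsf{sc}(H_{ff}-H_{ee})-\mathrm{Re}\,\hat w_{fe}\big].$$

Use $|dp|=8q\,\mathsf{sc}\,d\vartheta$ and $|a|^2-|a'|^2=8M\mathsf{sc}\,\mathrm{Im}\,\hat w_{fe}$, and divide by the common sign or phase of $e$ and $f$. Each $j$ then leaves $\kappa\,dp\,dX_{jj}/(2M)$ for $\beta=1$, and $\kappa\,dp\,dX_{jj}/(2\pi)$ for $\beta=2$.

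The volume of the frames is $\prod_{i<2k}|S^{\beta(M-i)-1}|$. By Stirling's formula, its product with the Gaussian normalization of the first $2k$ rows of $H$ is asymptotic to $[(M/2\pi)^{2-\beta}e^{\beta M}]^k$. Altogether each $j$ carries the factor

$$2^{\beta-2}e^{\beta M}\,\kappa\,dp_j\,\frac{dX_{jj}}{2\pi}.\tag{A7}$$

The frame is Haar distributed, and the block $H_0$ on $\mathcal P^\perp$ is an independent Gaussian matrix.

*The resultant.* Represent $\mathcal H$ on $\mathbb C^M/V$ in the basis $(R',\mathcal P^\perp)$. The dual rows are $\Pi=v^{-1}(R'^\dagger-qR^\dagger)$ and the orthogonal projector $P^\perp$ on $\mathcal P^\perp$. Since $\mathcal H=\mathcal H^\dagger-2i\hat w$,

$$2M\,\Pi\mathcal HR'=Z'-2iv^{-1}(Y'-qa^\dagger a'),$$

$$\Pi\mathcal HP^\perp=2iv^{-1}qR^\dagger\hat wP^\perp,\qquad P^\perp\mathcal HR'=-2iP^\perp\hat wR'.$$

A Schur complement and conjugation by $v^{1/2}$ give

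$$\mathrm{Res}=(2M)^{-k^2}\prod_j\det(\omega_j-\mathcal H_0)\,\det B(z_j).$$

In this formula the coupling matrix of $\mathcal H_0$ is $P^\perp\hat w^{1/2}$. Its Gram matrix tends to $\mathrm{diag}(w_n)$.

*The limit.* The equations $\mathcal E=0$ fix

$$P^\perp He_j=-\tan\vartheta_j\,P^\perp\hat wf_j,\qquad P^\perp Hf_j=\cot\vartheta_j\,P^\perp\hat we_j .$$

At fixed variables, the block of $H$ on $\mathcal P$ is $O(1/M)$, so its Gaussian weight tends to one. The channel entries of $\sqrt Me_j$ and $\sqrt Mf_j$ have a density that tends to the standard Gaussian and is bounded by a Gaussian. Together with the weight of $P^\perp H$, each $j$ receives

$$\prod_n\Big(\frac\beta{2\pi w_n\sqrt v}\Big)^\beta e^{-\beta[(g_n-qh_n)|\tilde\alpha_n|^2+(g_n+qh_n)|\tilde\gamma_n|^2]}\,d\alpha_n\,d\gamma_n .$$

Multiply by Eq. (A7) and by the normalization of $[\![\cdot]\!]$. Using $(1+w_n)^2=2w_n(g_n+1)$ and $\sum_jy_j=\mathrm{tr}\,Y$, we obtain Eq. (A6).

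It remains to justify dominated convergence. On the support of $\Phi$, the matrices $Y,Y'$ are bounded, hence so are $X,X'$, and $p_j\ge c$ by Eq. (A5). By Eq. (A4), the coefficients of $B$ are polynomially bounded in $\tilde a,\tilde a'$. For proper tuples, $|P^\perp\hat we_j|^2\ge\frac34|\hat we_j|^2$. The integrand is therefore bounded by a polynomial times

$$\prod_jv_j^{\beta N/2-1}e^{-c(|\tilde\alpha_j|^2+|\tilde\gamma_j|^2)}\,dv_j\,dm_j,$$

with $dm$ as in Section III. This is integrable. For $k=1$, the factor $p^\beta$ in Eq. (2.4) cancels both the $p^{1-\beta}$ in $\kappa$ and the weight $K$. ∎

## Appendix B: Estimates uniform in the number of channels

### 1. The compact integral

Call an insertion *normalized* if its minors are those of $\sqrt d\,U^\dagger(S-\bar S)U'$ with $\|U\|,\|U'\|\le1$. Write $\mathcal O=\prod_j\mathcal O_j$, where $\mathcal O_j$ collects the factors belonging to $z_j$.

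**Lemma B.** *Suppose $c\sqrt N\le d\le CN$, $y_j\ge0$, and $d/2\le y_0-y_j\le\rho d$ with $\rho\ge1$. Every normalized insertion satisfies*

$$|[\![\mathcal O]\!]|\le C\rho^C\prod_{i,j}(d+|x_{ij}|)^{-2\beta}.\tag{B1}$$

*If $|x_{ij}|\ge\ell d$ for all $i\ne j$, with $\ell\ge1$, then*

$$[\![\mathcal O]\!]=\prod_{i\ne j}|x_{ij}|^{-2\beta}\Big[\prod_j[\![\mathcal O_j]\!]_{k=1}+O\big(\rho^Cd^{-2\beta k}/\ell\big)\Big].\tag{B2}$$

*For $k=1$, the bound (B1) also holds for $d\,\partial_y[\![\mathcal O]\!]$. Moreover $(2d)^{2\beta}[\![1]\!]\to1$ if $d/\sqrt N\to\infty$ and $(y_0-y)/d\to1$.*

*Proof.* We use two consequences of Parseval's identity. Let $\Psi$ be a Schwartz function of variables $D_r\in\mathbb R^{2n_r}$, and let $\|\Psi\|$ be a sufficiently high Schwartz seminorm. First,

$$\Big|\int\Psi\,e^{i\sum_r\nu_r|D_r|^2}\Big|\le\|\Psi\|\prod_r(1+|\nu_r|)^{-n_r}.$$

Second, suppose that every non-zero $|\nu_r|$ is at least $\ell$. Then the integral equals $\prod_{\nu_r\ne0}(i\pi/\nu_r)^{n_r}$ times the sum of two terms: the integral of $\Psi$ over the subspace where these $D_r$ vanish, and an error $O(\|\Psi\|/\ell)$.

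For each set $J$ of $\beta k$ of the $2\beta k$ factors, a permutation of our coordinates gives a chart $D^J$. These charts cover $\mathcal M$, because a matrix of full rank has a non-singular maximal submatrix. In chart $J$ the phase of Eq. (A2) is exactly quadratic: up to a constant, it is $\sum_{r\in J,\,s\notin J}(x_r-x_s)|D^J_{rs}|^2$. Choose a smooth partition of unity with one central term supported in $\|D\|<1/2$. Choose the other terms compactly supported in these charts and vanishing on $\|D\|<1/4$.

In the central term, the exponential and the determinants in the amplitude combine to

$$\exp\Big[-\sum_{ij}(2y_0-y_i-y_j)|D_{ij}|^2-N\phi(D)\Big].$$

Here $\phi\ge0$ has bounded derivatives and vanishes to fourth order at $0$. Each contraction (A1) has bounded derivatives and vanishes at $0$. Rescale $D\to D/\sqrt d$. Since $N/d^2\le C$, all Schwartz seminorms of the rescaled amplitude are at most $C\rho^C$. The frequencies become $x_{ij}/d$. This gives the bound (B1) for the central term.

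For the other terms, expand $\mathcal W_{\mathcal O}$ over channel indices. After boundedly many differentiations there are at most $CN^C$ terms, each retaining all but boundedly many of the determinants. Since $y_j\le y_0$ and $1-s\le e^{-s-s^2/2}$, the amplitude and its derivatives are $O(e^{-cN})$ on $\|D\|\ge1/4$.

Let $J$ contain $\beta+m_j$ of the factors belonging to $z_j$, so that $\sum_jm_j=0$. Then $2\beta^2-2m_im_j$ entries of $D^J$, each of real dimension $4/\beta$, have frequency $\pm x_{ij}$. This chart contributes at most

$$Ce^{-cN}\prod_{i<j}(1+|x_{ij}|)^{-4\beta+4m_im_j/\beta}.$$

If the $m_j$ are not all zero, then

$$\prod_{i<j}(1+|x_{ij}|)^{m_im_j}\le\frac C{1+\min_{i\neq j}|x_{ij}|}.$$

To see this, place $|m_j|$ points at real part $x_j$. Give all points distinct bounded integer imaginary parts, with the sign of $m_j$. The left side is comparable to the modulus of the Cauchy determinant between the upper and lower points, and each entry of that determinant obeys the bound on the right. This completes the proof of (B1). It also shows that these charts contribute only to the error in (B2).

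In the remaining charts the stationary set is $D^J_{ij}=0$ for $i\ne j$. This is the product of the $k$ one-mode manifolds, which the charts with $m\not\equiv0$ do not meet. The amplitude and the measure factorize there, and the partition of unity sums to one. The Fresnel factors give $\prod_{i\ne j}(\pi/|x_{ij}|)^{2\beta}$, and (B2) follows.

For $k=1$, a derivative in $y$ inserts $2|D|^2$, which costs $1/d$. The last assertion follows by dominated convergence in the rescaled central term. ∎

### 2. The factor $\mathcal R$

Use Eq. (2.5) for each $d\mu_j$. Consider the forms $\phi^\dagger\phi'$ and $\phi^\dagger\bar S\phi'$, with $\phi\in\{\alpha_i,\gamma_i\}$ and $\phi'\in\{\alpha_j,\gamma_j\}$. Center each form under $\prod_jP_{\lambda_j}$ and divide it by $\sqrt{N\epsilon_i\epsilon_j}$. The resulting variables have bounded moments of all orders. Let $\rho$ be $1+\sqrt N\sum_j|\lambda_j|$ plus the sum of their moduli.

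The means of $\theta Y_{jj}$ and $\Xi_{jj}$ are, dropping the index $j$,

$$\sum_n\frac{e^\lambda(g_n+e^\lambda)}{(g_n+e^\lambda)^2-ph_n^2},\qquad \sum_n\frac{g_n+e^\lambda-ph_n\bar S_n}{(g_n+e^\lambda)^2-ph_n^2}.$$

At $\lambda=0$ they equal $\theta y_t$ and $y_0$. In general they differ from these values by at most $CN|\lambda|$. Since $\epsilon_j\le\min(v_j,1/\theta)$ and $|p_j-p_t|\le C|\lambda_j|$, we find

$$\begin{gathered}\|Y-y_t\|+\|Y'-y_t\|\le C\rho\sqrt N/\theta,\qquad \|\Xi-y_0\|\le C\rho\sqrt N,\qquad Np_j\le C\rho d,\\ |Y_{ij}|+|Y'_{ij}|\le C\rho\sqrt{Nv_iv_j}\quad(i\ne j).\end{gathered}\tag{B3}$$

Together with Eq. (A4), this gives

$$B(z_j)=x_j-X'+2id+O(\rho\sqrt N)+O(\rho^{3/2}\sqrt N)\,\sqrt d\,U^\dagger[S(z_j)-\bar S]U',\tag{B4}$$

with $\|U\|,\|U'\|\le1$. The $O$-terms do not depend on $S$.

Suppose all $\eta_j\le\eta_0$. Then $y_j\le y_0-d/2$ for large $\Lambda$, because $td\to\infty$, and Lemma B applies. By Eq. (B3), the eigenvalues of the Hermitian matrices $X$ and $X'$ can be matched with the $x_i$ to within $C\rho\sqrt N$.

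Expand $\det B(z_j)$ in normalized minors, in the eigenbasis of $X'$. Each coefficient is at most $C\rho^C\prod_i(d+|x_{ij}|)$. These products cancel the decay in Eq. (B1), so that

$$\mathcal R\le C\rho^C,\qquad\text{and for }k=1\text{ also}\quad\mathcal R\le C\rho^C(p/p_t)^\beta.\tag{B5}$$

For the second bound we may assume $p\le p_t$. In Eq. (2.4) we have $|\tilde a|^2\le CN\rho$ and $|\tilde a^\dagger\bar S\tilde a'|\le C(qN+\rho\sqrt N)$. All coefficients of normalized minors in $B$ are then at most $C\rho q\sqrt{Nd}\asymp\rho d\sqrt{p/p_t}$, and Eq. (B1) applies.

Finally, for $k=1$, $N\to\infty$, and bounded $\eta$, Eq. (B4) and Lemma B give

$$\mathcal R=1+o(1)+O(\rho^C/u).\tag{B6}$$

## Appendix C: Proof of the Proposition

We compare the integrand of Eq. (A6) with the product of $k$ one-mode integrands, each evaluated at $(X_{jj},p_j,\alpha_j,\gamma_j)$. Since $\mathrm{tr}\,Y=\sum_jy_j$, the factors $e^\eta$ of Eq. (2.5) can be absorbed into $\varphi$ in both integrands.

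*Total mass.* On the support of $\varphi$ we have $K-1\le C/t$, because $t\sqrt N\to\infty$. By Eq. (A5), both integrands vanish unless $\lambda_j\le C$ and $p_j\ge cp_t$. In that region $\epsilon_j\asymp v_j$. Both integrands also vanish unless $|X_{jj}|\le CL\rho$. By Eq. (B5), both are at most $C\rho^C$ relative to the measure

$$\prod_j\frac{dX_{jj}}{2\pi}\,e^{-\beta I}F(\lambda_j)\,\kappa_jv_j\,d\lambda_j\,dP_{\lambda_j}.\tag{C1}$$

For $\beta=2$, the variable $\rho$ is invariant under a change of phase of $\gamma_j$. Averaging over this phase replaces the delta function in $\kappa_j$ by $1/(4\pi|\alpha_j^\dagger\gamma_j|)$. Given $\alpha_j$, the product $\alpha_j^\dagger\gamma_j$ is a complex Gaussian. The $L^{3/2}$ norm of its inverse is therefore at most $C/(\epsilon_j\sqrt N)$, and Hölder's inequality applies.

For both values of $\beta$, after the Gaussian integrations the weight of $\sqrt N\lambda_j$ is bounded by an exponentially decaying function. Every power of $\rho$ has integral at most

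$$C\big(Le^{-\beta I}u^{1-\beta}N^{-1/2}\big)^k\le Cu^k$$

over the region just described. This grows only as a power of $\ln\Lambda$.

*Close configurations.* For a small fixed $\delta>0$, call a configuration *regular* if

$$\rho\le\Lambda^\delta,\qquad |X_{ii}-X_{jj}|\ge d\Lambda^{1/2},\qquad \sqrt N|\lambda_i-\lambda_j|\ge\Lambda^{-1/8}\quad(i\ne j).$$

We have $d/L\asymp u/\Lambda$. By the product form (C1) and Markov's inequality, the other configurations contribute $O(\Lambda^{-c})$ to either integral.

*Regular configurations.* We have $\sqrt{v_iv_j}/|v_i-v_j|\le1/|\lambda_i-\lambda_j|$. By Eqs. (A4) and (B3), the off-diagonal parts of $Z$ and $Z'$ are $O(\rho^2d\Lambda^{1/8})$. Perturbation theory gives

$$z_j=Z_{jj}+O(\rho^4d\Lambda^{-1/4}).$$

It also shows that $\psi_j$ and $\psi'_j$ differ from the $j$th basis vector by $O(\rho^2\Lambda^{-3/8})$. From $y_j=\psi_j^\dagger Y\psi_j$ and Eq. (B3),

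$$t(y_j-Y_{jj})=O(\rho^3u\Lambda^{-3/8}).$$

For the Petermann factor, Eqs. (A3) and (B3) show that $Z+iy_t$ and $Z'-iy_t$ differ by $O(\rho\sqrt N/\theta)$. Hence $|\psi_j-\psi'_j|=O(\rho/(\theta u\Lambda^{1/2}))$. Now

$$K_j^{-1/2}=\big|q_j\psi_j'^\dagger\psi_j+\psi_j'^\dagger(q-q_j)\psi_j\big| .$$

Here $|\psi_j'^\dagger\psi_j|=1-O(|\psi_j-\psi_j'|^2)$, and the second term is $O(\rho^4\Lambda^{-3/4}\max_i|q_i-q_j|)$. Using $|p_i-p_j|\le C\rho/(\theta\sqrt N)$ and $p_j\le C\rho u/\sqrt N$, we obtain

$$\theta\sqrt N\,|K_j^{-1}-p_j|=O(\rho^C\Lambda^{-3/4}).$$

All three arguments of $\varphi$ thus agree in the two integrands up to $O(\Lambda^{-c})$, if $\delta$ is small.

In $B(z_j)$, divide row $i\neq j$ by $x_j-x_i$ and row $j$ by $d$. The first kind of row becomes a unit row up to $O(\rho^C\Lambda^{-3/8})$, and row $j$ is $O(\rho^C\Lambda^{1/8})$. Therefore

$$\det B(z_j)=\prod_{i\ne j}(x_j-x_i)\,\big[B_j+d\,O(\rho^C\Lambda^{-1/4})\big].$$

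Here $B_j$ is the one-mode expression for $B$, with $S$ evaluated at $z_j$. The error denotes a linear combination of normalized minors with coefficients of the stated size.

Apply Eq. (B2) to the main term and Eq. (B1) to the error. The powers of $x_{ij}$ cancel. The bound on $\partial_y$ in Lemma B lets us replace $y_j$ by $Y_{jj}$. We find

$$\mathcal R=\prod_j\mathcal R_{k=1}(p_j,\alpha_j,\gamma_j)+O(\rho^C\Lambda^{-1/4}).$$

The two integrals consequently differ by $O(u^k\Lambda^{-c})$, which tends to zero. ∎
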